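\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\hs}{\hat{\sigma}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Tstar}{T_{*,\epsilon}}
\newcommand{\Vh}{\widehat{V}}

\title{A Short Proof That Vanilla Gradient Flow Goes Beyond NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahankali, HaoChen, Dong, Glasgow and Ma proved that projected gradient flow on a polynomial-width two-layer network learns a quartic single-index model in dimension $d$ from $d^{3.1}$ samples, whereas inner product kernels need nearly $d^4$. We give a short, self-contained proof of their learning guarantee. One Lyapunov function, the relative entropy to a Beta distribution, replaces the case analysis of the population dynamics. Completing a square in the empirical norm reduces the comparison with the finite network to one scalar differential inequality. The proof also gives more: any error $\epsilon$ is reached with $d^3\,\mathrm{poly}(\log d,1/\epsilon)$ samples and neurons. The original theorem had $\epsilon=1/\log\log d$ and width above $d^4$.
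\end{abstract}

\section{Introduction}

The statistical advantage of neural networks over kernel methods arises in the non-convex part of training, which makes it hard to prove. In the neural tangent kernel (NTK) regime \citep{jacot} training is easy to analyze, but the network behaves as a kernel method and needs about $d^k$ samples to fit a polynomial of degree $k$ on the sphere \citep{ghorbani}.

Many guarantees that beat this rate concern algorithms that train the layers in separate stages \citep{abbe,damian}. The mean-field approach \citep{chizatbach,mei18} applies to the unmodified dynamics. However, its general bounds on the effect of finite width grow exponentially with time \citep{mei19}, so a training time of order $\log d$ costs an unspecified power of $d$.

\citet{source} overcame this obstacle for a quartic single-index target with an unknown link function. They showed that projected gradient flow reaches error $1/\log\log d$ from $d^\mu$ samples, for every $\mu>3$. Their proof is long. It divides the population trajectory into three phases, and the last phase into two cases with further subcases. It then couples the finite network to the infinite one by a joint induction on the average and maximal coupling errors, for which the empirical gradient is expanded into monomials in these errors.

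In this paper, we prove the same theorem, with better parameters, in a few pages. There are two simplifications.

The first concerns the population dynamics. Let $s\in[0,1]$ be the squared correlation of a neuron with the target direction. The loss depends only on the first two moments of $s$. We take the Beta law whose moments give zero loss, and compute the time derivative of the relative entropy of the law of $s$ to it. The derivative is a negative definite quadratic form in the two moment errors. The same formula shows that the entropy is $O(1)$ at time $\log d$, in suitable units. From then on the law of $s$ cannot concentrate near the zeros of the velocity field, so the loss decays exponentially.

The second concerns the coupling. Up to a Taylor remainder, the interaction between neurons contributes minus a square to the growth of the coupling error. This holds for the \emph{empirical} inner product just as for the population one, so the interaction never has to be compared with its expectation. We only need a crude upper bound on the empirical norm of the remainder. As a result, the maximal coupling error plays no role.

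We keep the framework of \citet{source}: the reduction to one dimension, the coupling by common initialization, and the principle that the coupling error should grow no faster than the signal, which they attribute to \citet{li}. They also use the sign of the interaction, in the population inner product. The formula for the derivative of relative entropy along a flow is familiar from Stein variational gradient descent \citep{liuwang}, and the operator appearing in it is the Stein operator of the Beta law \citep{goldstein,dobler}. We use no lemma of \citep{source}. Besides classical facts about spherical harmonics and relative entropy, the proof relies only on the four textbook facts in Appendix~\ref{app:toolbox}.

\section{Preliminaries and Notations}

The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\lesssim$, depend only on the fixed numbers $c_1,\gamma_2,\gamma_4$ of Assumption~\ref{ass}, and may change from line to line. As in \citep{source}, $d$ is sufficiently large in terms of these numbers. We write $|\cdot|$ for the Euclidean norm. For functions on $\Sp$, the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2$ of the uniform probability measure. The average over the training sample is $\E_n$, with inner product $\langle\cdot,\cdot\rangle_n$ and seminorm $\|\cdot\|_n$.

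For $x$ uniform on $\Sp$, put $X=\sqrt d\,x$. For a unit vector $v$, the moments of $v^\top X$ are at most those of a standard Gaussian. Thus
\begin{equation}\label{eq:moments}
|v^\top X|\le\sqrt d,\qquad \E(v^\top X)^{2j}\le 2^jj!,\qquad \Pr(|v^\top X|>\tau)\le 2e^{-\tau^2/2}.
\end{equation}

\noindent\textbf{Legendre Polynomials.} Let $P_k$ be the Legendre polynomials in dimension $d$ \citep[Chapter 2]{atkinson}. The first five are $P_0=1$, $P_1(w)=w$ and
\begin{equation}\label{eq:legendre}
P_2(w)=\frac{dw^2-1}{d-1},\quad P_3(w)=\frac{(d+2)w^3-3w}{d-1},\quad P_4(w)=\frac{(d+2)(d+4)w^4-6(d+2)w^2+3}{d^2-1}.
\end{equation}
Let $N_k\le d^k$ be the dimension of the space of spherical harmonics of degree $k$, and $\Pb_k=\sqrt{N_k}P_k$. The $\Pb_k$ form an orthonormal basis for the law of $v^\top x$, and for unit vectors $u,v$,
\begin{equation}\label{eq:funk}
\E_x\big[\Pb_k(u^\top x)\Pb_l(v^\top x)\big]=\mathbf 1\{k=l\}\,P_k(u^\top v).
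\end{equation}
By \eqref{eq:legendre}, for $k\le4$ the function $\Pb_k(v^\top x)$ is a polynomial in $v^\top X$ with $O(1)$ coefficients.

\section{Main Results}

The setting is that of \citet{source}.

\textit{Target function and network.} The target is $y(x)=h(q^\top x)$, where $q$ is a unit vector and $h=\hat h_2\Pb_2+\hat h_4\Pb_4$. The activation is $\sigma=\sum_{k=1}^4\hs_k\Pb_k$. For $u\in\Sp$ and a probability measure $\rho$ on $\Sp$, put
\[
\sigma_u(x)=\sigma(u^\top x),\qquad f_\rho=\E_{u\sim\rho}\,\sigma_u,\qquad L(\rho)=\tfrac12\|f_\rho-y\|^2 .
\]

\begin{assumption}\label{ass}
The ratios $\gamma_2=\hat h_2/\hs_2$ and $\gamma_4=\hat h_4/\hs_4$ are constants. For some constant $c_1>1$, these and $\kappa=\hs_4^2/\hs_2^2$ satisfy
\[
1/c_1\le\kappa\le c_1,\qquad 1.1\,\gamma_2^2\le\gamma_4\le c_1\gamma_2^2,\qquad 0<\gamma_2\le 1/(10c_1^2).
\]
\end{assumption}

This is Assumption 3.2 of \citep{source}, with an explicit value for its ``sufficiently small'' bound on $\gamma_2$.

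\textit{Data and projected gradient flow.} The samples $x_1,\dots,x_n$ are independent and uniform on $\Sp$. The Riemannian gradient of $\sigma_u(x)$ in $u$ is $\grad\sigma_u(x)=\sigma'(u^\top x)(I-uu^\top)x$. A residual $g$ generates the velocity fields
\[
V[g](u)=-\E_x[g(x)\grad\sigma_u(x)],\qquad \Vh[g](u)=-\E_n[g(x)\grad\sigma_u(x)],
\]
both linear in $g$.

\medskip\noindent\textbf{Population, Infinite-Width Dynamics.} Let $u_0(\chi)=\chi$ and $\frac{d}{dt}u_t(\chi)=V[f_{\rho_t}-y](u_t(\chi))$, where $\rho_t$ is the law of $u_t(\chi)$ for uniform $\chi\in\Sp$. The velocity is the $\rho_t$-average of a smooth function of two points of the sphere, so Picard iteration gives a unique solution.

\medskip\noindent\textbf{Empirical, Finite-Width Dynamics.} Draw $\chi_1,\dots,\chi_m$ uniformly from $\Sp$, independently of each other and of the data. Let $\hat u_i(0)=\chi_i$ and $\frac{d}{dt}\hat u_i=\Vh[f_{\hat\rho_t}-y](\hat u_i)$, where $\hat\rho_t$ is the empirical measure of $\hat u_1(t),\dots,\hat u_m(t)$.

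\medskip
For $\epsilon\in(0,1)$, define $\Tstar=\inf\{t>0: L(\rho_t)\le\frac12(\hs_2^2+\hs_4^2)\epsilon^2\}$.

\begin{theorem}[Population, infinite-width dynamics]\label{thm:pop}
Under Assumption~\ref{ass}, $\Tstar=0$ if $\epsilon\ge\gamma_2$, and otherwise
\[
\Tstar\le\frac{\log d}{4\hs_2^2\gamma_2}+\frac{C}{\hs_2^2}\log\frac{\gamma_2}{\epsilon}.
\]
\end{theorem}

This implies Theorem 3.3 of \citep{source}, which has $(\log\log d)^{20}/(\epsilon\gamma_2^8)$ in place of $C$. The main theorem is the following.

\begin{theorem}[Empirical, finite-width dynamics]\label{thm:main}
Under Assumption~\ref{ass} there is a constant $B=B(c_1,\gamma_2,\gamma_4)$ with the following property. Let $\epsilon\in(0,1)$, $A=\max_k|\hs_k/\hs_2|$ and $\ell=A\log d/\epsilon$. If $\min(m,n)\ge d^3\ell^B$, then with probability at least $1-d^{-\log d}$,
\[
L(\hat\rho_{\Tstar})\le(\hs_2^2+\hs_4^2)\,\epsilon^2 .
\]
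\end{theorem}

Theorem 3.4 of \citep{source} gives this bound, up to a constant, for $\epsilon=1/\log\log d$, $n\ge d^\mu$ and $d^{2.5+\mu/2}\le m\le d^{O(1)}$, where $\mu>3$ and we have dropped logarithmic factors from the lower bounds. Its assumption does not mention $\hs_1$ and $\hs_3$, but its proof takes them to be zero (see Appendices C.4 and D there). In that case $A\le\sqrt{c_1}$ and $\ell^B=(\log d)^{O(1)}$, so Theorem~\ref{thm:main} contains it. The same deduction allows any odd coefficients with $A=d^{o(1)}$. For larger ones, our requirement on $m$ and $n$ grows polynomially with $A$.

\citet{source} asked whether arbitrarily small $\epsilon$ can be reached, and Theorem~\ref{thm:main} answers this. For example, when $A=O(1)$, taking $m=n=d^{3.1}$ gives $\epsilon=d^{-c}$. Their lower bound for kernel methods is a separate result, which we neither use nor reprove.

\paragraph{Projected Gradient Descent.} In discrete time, each neuron moves by $\eta$ times its empirical velocity and is then normalized. The proof of Theorem~\ref{thm:main} also recovers Theorem 3.5 of \citep{source}; see Appendix~\ref{app:gd}.

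\begin{corollary}\label{cor:gd}
If $\hs_2^2\eta\le d^{-9}\ell^{-B}$, then Theorem~\ref{thm:main} also holds for the network obtained after $\lceil\Tstar/\eta\rceil$ steps of projected gradient descent.
\end{corollary}

Dividing $\sigma$ and $h$ by $\hs_2$ divides the loss and all velocities by $\hs_2^2$. \emph{From now on we therefore take $\hs_2=1$}, so that $\hs_4^2=\kappa$.

\section{Analysis of Population Dynamics}\label{sec:pop}

The lemmas of this section and Theorem~\ref{thm:pop} are proved in Appendix~\ref{app:pop}.

\subsection{Symmetry of the Population Dynamics}

For a neuron $u$, write $w=q^\top u$ and $s=w^2$. Let $r_t=f_{\rho_t}-y$ be the residual. Suppressing $t$, put
\[
M_j=\E_{\rho_t}s^j,\qquad D_k=\E_{\rho_t}P_k(w)-\gamma_k,\qquad D=(D_2,D_4).
\]
The first lemma is the reduction in \citep[Section 4.1]{source}, written in the variable $s$.

\begin{lemma}[One-dimensional dynamics]\label{lem:reduce}
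We have $r_t(x)=\sum_{k=2,4}\hs_kD_k\Pb_k(q^\top x)$ and $L(\rho_t)=\frac12(D_2^2+\kappa D_4^2)$. The velocity is $V[r_t](u)=(a_tw+b_tw^3)(q-wu)$, where
\begin{align}
(a_t,b_t)&=-(2D_2,\,4\kappa D_4)+O(|D|/d)\label{eq:abD}\\
&=\big(2(\gamma_2-M_1),\,4\kappa(\gamma_4-M_2)\big)+O(1/d).\label{eq:abM}
\end{align}
Consequently,
\begin{equation}\label{eq:sdot}
\dot s=v_t(s):=2s(1-s)(a_t+b_ts),\qquad \frac{d}{dt}L(\rho_t)=-\E_{\rho_t}\big[s(1-s)(a_t+b_ts)^2\big].
\end{equation}
\end{lemma}

\subsection{Analysis of One-Dimensional Population Dynamics}

Put $a_*=2\gamma_2$, $b_*=4\kappa\gamma_4$ and $\theta_t=M_1+1/d$. By \eqref{eq:abM} and $M_2\le M_1$, and since $3b_*\le12c_1^2\gamma_2^2\le1.2\gamma_2$,
\begin{equation}\label{eq:star}
(a_t,b_t)=(a_*,b_*)+O(\theta_t),\qquad 0\le 3b_*\le a_* .
\end{equation}
At first $s$ is of order $1/d$ and grows at rate $2a_*=4\gamma_2$. It needs time $T_1:=\log d/(4\gamma_2)$ to reach constant order. Until then the error term in \eqref{eq:star} has bounded total effect.

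\begin{lemma}[Burn-in]\label{lem:burn}
$\int_0^{T_1}\theta_t\,dt\le C$.
\end{lemma}

By \eqref{eq:sdot}, the loss can stall only if $s$ concentrates near $0$, $1$ and the root of $a_t+b_ts$. We exclude this by comparing the density $p_t$ of $s$ with a fixed density of zero loss.

By \eqref{eq:legendre}, $D=(M_1-\gamma_2,M_2-\gamma_4)+O(1/d)$ is an affine function of $(M_1,M_2)$ with linear part $I+O(1/d)$. It vanishes at a single point $(\mu_1,\mu_2)$, and
\begin{equation}\label{eq:mu}
(\mu_1,\mu_2)=(\gamma_2,\gamma_4)+O(1/d),\qquad (M_1-\mu_1,M_2-\mu_2)=D+O(|D|/d).
\end{equation}
Let $p_\star(s)\propto s^{\alpha-1}(1-s)^{\beta-1}$ be the Beta density with first two moments $\mu_1,\mu_2$. Its parameters are
\begin{equation}\label{eq:beta}
\alpha=\nu\mu_1,\qquad\beta=\nu(1-\mu_1),\qquad \nu=\alpha+\beta=\frac{\mu_1-\mu_2}{\mu_2-\mu_1^2}.
\end{equation}
Since $\gamma_2^2<\gamma_4<\gamma_2$, they converge to positive finite limits as $d\to\infty$. Our Lyapunov function is
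\[
H_t=\int_0^1p_t\log\frac{p_t}{p_\star}\,ds .
\]

\begin{lemma}[Entropy]\label{lem:entropy}
$H_t$ is nonincreasing, and $H_{T_1}\le C$.
\end{lemma}

We do not claim that $p_t$ converges to $p_\star$. Bounded entropy already prevents concentration on small sets, and that is all we need.

\begin{lemma}[Polyak--\L{}ojasiewicz inequality]\label{lem:PL}
For $t\ge T_1$, we have $\frac{d}{dt}L(\rho_t)\le-cL(\rho_t)$.
\end{lemma}

\section{Analysis of Empirical, Finite-Width Dynamics}\label{sec:emp}

The lemmas of this section and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:emp}. Write $T=\Tstar$.

\paragraph{Coupling Between Empirical and Population Dynamics.} Let $\bar u_i=u_t(\chi_i)$ be the population trajectory that starts at the same point as $\hat u_i$. Define
\[
\delta_i=\hat u_i-\bar u_i,\qquad \Delta_t^2=\frac1m\sum_{i=1}^m|\delta_i|^2,\qquad \xi_t=\frac1m\sum_{i=1}^m\sigma_{\bar u_i}-f_{\rho_t},\qquad G_t=f_{\hat\rho_t}-f_{\rho_t}.
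\]
Since $f_{\hat\rho_t}-y=r_t+G_t$, we have
\begin{equation}\label{eq:split}
\dot\delta_i=\underbrace{V[r_t](\hat u_i)-V[r_t](\bar u_i)}_{\text{drift}}+\underbrace{\Vh[r_t](\hat u_i)-V[r_t](\hat u_i)}_{\text{sampling error}}+\underbrace{\Vh[G_t](\hat u_i)}_{\text{interaction}}.
\end{equation}
The drift expands distances no faster than the signal $w$ initially grows, up to $O(\theta_t)$. This holds on the whole sphere, so we need not know where any individual neuron is.

\begin{lemma}[Drift]\label{lem:drift}
With $\Lambda_t=2\gamma_2+C\theta_t$, for all $t\ge0$ and $u,u'\in\Sp$,
\[
(u-u')^\top\big(V[r_t](u)-V[r_t](u')\big)\le\Lambda_t|u-u'|^2 .
\]
Moreover, $\exp\big(2\int_0^T\Lambda_t\,dt\big)\lesssim d\,\epsilon^{-C_0}$ for a constant $C_0>0$.
\end{lemma}

The sampling error involves only the population residual, which stays in a fixed two-dimensional space. The next lemma contains all the probability in the proof.

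\begin{lemma}[Concentration]\label{lem:conc}
If $n\ge d^3\log^2d$, then with probability at least $1-d^{-\log d}$ the following hold.
\begin{enumerate}
\item[(i)] $\|g\|_n^2\le d\,\|g\|^2$ for every polynomial $g$ of degree at most $4$.
\item[(ii)] $\zeta:=\sup_{t\ge0,\,u\in\Sp}|\Vh[r_t](u)-V[r_t](u)|\lesssim A(\log n)^4\sqrt{d/n}$.
\item[(iii)] $\|\xi_T\|^2+\int_0^T\|\xi_t\|^2dt\lesssim A^2(1+T)(\log d)^2/m$.
\end{enumerate}
\end{lemma}

\paragraph{Upper Bound for $\Delta_T$.} We handle the interaction by completing a square in $\|\cdot\|_n$ and applying (i) to what remains.

\begin{lemma}[Growth of the coupling error]\label{lem:ode}
If (i) holds, then
\[
\frac{d}{dt}\Delta_t^2\le2\Lambda_t\Delta_t^2+2\zeta\Delta_t+d\,\|\xi_t\|^2+CA^2d\,\Delta_t^4 .
\]
\end{lemma}

Theorem~\ref{thm:main} follows by Gr\"onwall's inequality, and the exponent $3$ can be read off here. The drift amplifies the noise $\zeta\approx\sqrt{d/n}$ by $\sqrt d$, which gives $\Delta_T^2\approx d^2/n$. The last term is harmless while $d\,\Delta_t^2\ll1$, that is, when $n\gg d^3$.

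\section{Additional Related Works}

We know of no other proof of the main theorem of \citep{source}. The closest later works concern the coupling. \citet{gwb} split the linearized coupling error into a local Hessian term and a positive semidefinite interaction term, and treat well-specified single-index models over polynomial time. Our decomposition \eqref{eq:split} is similar, except that we leave the interaction in empirical form. \citet{gb} obtain uniform-in-time bounds, and $\mathrm{poly}(d/\epsilon)$ guarantees, under the hypothesis $\int_0^\infty\sqrt{L(\rho_t)}\,dt=O(\log d)$. Their bound is exponential in this integral, so it does not by itself give the exponent $3$. Like them, we treat time discretization as one more source of error in the coupling. \citet{zhou} learn orthogonal multi-index targets from $d^{3+c}$ samples with a slightly modified gradient flow, by coupling to a symmetrized finite network.

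Entropy is also central to the analysis of mean-field Langevin dynamics \citep{nitanda}, where it comes from noise added to the algorithm. Here there is no noise, and the entropy appears only in the proof.

\section{Conclusion}

The guarantee of \citet{source} follows from one entropy computation and one differential inequality, and it holds for every target error. Their questions about the ReLU activation and about sample sizes below $d^3$ are not addressed here. Our entropy computation uses the quartic structure: the two parameters of the Beta family match the two moments on which the loss depends.

\appendix

\section{Proofs for Population Dynamics}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
The target, the data distribution and $\rho_0$ are invariant under every orthogonal map that sends $q$ to $\pm q$. By uniqueness of the flow, so is $\rho_t$. Hence $f_{\rho_t}$ is an even function of $q^\top x$. By \eqref{eq:funk}, its coefficient on $\Pb_k(q^\top x)$ is $\hs_k\E_{\rho_t}P_k(w)$, and only $k=2,4$ can contribute. This gives the formulas for $r_t$ and $L(\rho_t)$.

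Using \eqref{eq:funk} again, $\langle r_t,\sigma_u\rangle=D_2P_2(w)+\kappa D_4P_4(w)$. The field $V[r_t]$ is minus the Riemannian gradient of this function of $u$, so
\[
V[r_t](u)=-\big(D_2P_2'(w)+\kappa D_4P_4'(w)\big)(q-wu).
\]
By \eqref{eq:legendre}, $P_2$ and $P_4$ are even, and their coefficients are within $O(1/d)$ of those of $w^2$ and $w^4$. This gives \eqref{eq:abD} and \eqref{eq:abM}. Finally, $\dot s=2w\,q^\top V[r_t](u)$ and, by the chain rule, $\frac{d}{dt}L(\rho_t)=-\E_{\rho_t}|V[r_t](u)|^2$. Both formulas in \eqref{eq:sdot} follow from $q^\top(q-wu)=|q-wu|^2=1-s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:burn}]
By \eqref{eq:abM} and $b_*\le a_*$, both $a_t$ and $b_t$ are at most $a_*+C/d$. Therefore
\[
v_t(s)\le2s(1-s)(1+s)(a_*+C/d)\le(4\gamma_2+2C/d)\,s .
\]
Initially $M_1=1/d=e^{-4\gamma_2T_1}$. Hence $M_1\le2e^{-4\gamma_2(T_1-t)}$ for $t\le T_1$, and $\int_0^{T_1}\theta_t\,dt\le1/(2\gamma_2)+T_1/d$.
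\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
\emph{The initial value.} The density $p_0$ is that of $\mathrm{Beta}(\frac12,\frac{d-1}2)$, so $p_0(s)\le\sqrt d\,s^{-1/2}(1-s)^{(d-3)/2}$. Put $z=d\cdot s$. For large $d$,
\[
p_0(s)/p_\star(s)\le C\sqrt d\,s^{1/2-\alpha}=Cd^{\alpha}z^{1/2-\alpha}.
\]
Under $p_0$, the variable $z$ has mean $1$ and density at most $z^{-1/2}$, so $\E|\log z|\le5$. Thus $H_0\le\alpha\log d+C$.

\emph{The derivative.} The field $v_t$ is a polynomial that vanishes at $0$ and $1$, so its flow is a diffeomorphism of $(0,1)$. Along a trajectory $s_t$, the change of variables formula gives $\frac{d}{dt}\log p_t(s_t)=-v_t'(s_t)$. Hence $\frac{d}{dt}\log\frac{p_t}{p_\star}(s_t)=-\psi_t(s_t)$, where
\begin{align*}
\psi_t(s)=\frac{(p_\star v_t)'(s)}{p_\star(s)}&=2(\alpha-\nu s)(a_t+b_ts)+2b_ts(1-s)\\
&=2\alpha a_t-2\big(\nu a_t-(\alpha+1)b_t\big)s-2(\nu+1)b_ts^2 .
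\end{align*}
Since $\psi_t$ is bounded and $H_0$ is finite, we may average over $s_0\sim p_0$ to get $\dot H_t=-\E_{p_t}\psi_t$.

\emph{The value at $T_1$.} By \eqref{eq:star}, $\dot H_t=-2\alpha a_t+O(M_1)=-4\alpha\gamma_2+O(\theta_t)$. Lemma~\ref{lem:burn} then gives
\[
H_{T_1}\le H_0-4\alpha\gamma_2T_1+C=H_0-\alpha\log d+C\lesssim1 .
\]

\emph{Monotonicity.} We have $\E_{p_\star}\psi_t=[p_\star v_t]_0^1=0$. Thus $\dot H_t=\E_{p_\star}\psi_t-\E_{p_t}\psi_t$, and by \eqref{eq:abD} and \eqref{eq:mu},
\begin{align*}
\dot H_t&=2\big(\nu a_t-(\alpha+1)b_t\big)(M_1-\mu_1)+2(\nu+1)b_t(M_2-\mu_2)\\
&=-4\nu D_2^2+8\kappa(\alpha+1)D_2D_4-8\kappa(\nu+1)D_4^2+O(|D|^2/d).
\end{align*}
Assumption~\ref{ass} gives $\gamma_4/\gamma_2\le1/(10c_1)$. So by \eqref{eq:beta} and \eqref{eq:mu}, for large $d$,
\[
\frac{\alpha+1}{\nu}=\frac{\mu_2(1-\mu_1)}{\mu_1-\mu_2}\le\frac1{2c_1}\le\frac1{2\sqrt\kappa}.
\]
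The cross term is therefore at most $4\nu\sqrt\kappa\,|D_2D_4|\le2\nu(D_2^2+\kappa D_4^2)$. We conclude that $\dot H_t\le-2\nu(D_2^2+\kappa D_4^2)+O(|D|^2/d)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:PL}]
Fix $(a,b)$ with $a^2+b^2=1$. For $0<\tau\le1/4$, let
\[
S=\{s\in(0,1):\min(s,\,1-s,\,|a+bs|)\le\tau\}.
\]
This set has length at most $6\tau$, since either $|b|\ge1/2$ or $|a+bs|>1/4$ on $(0,1)$. As $\alpha$ and $\beta$ have positive finite limits, $p_\star$ is bounded by an integrable function that does not depend on $d$. Hence $p_\star(S)\to0$ as $\tau\to0$, uniformly in $a$, $b$ and $d$.

Relative entropy can only decrease on passing to the partition $\{S,S^c\}$, which gives
\[
p_t(S)\log\frac1{p_\star(S)}\le H_t+\log2 .
\]
For $t\ge T_1$ the right side is at most $C$, by Lemma~\ref{lem:entropy}. So for a small constant $\tau$ we have $p_t(S)\le1/2$, and then $\E_{p_t}[s(1-s)(a+bs)^2]\ge\tau^4/2$. By homogeneity, \eqref{eq:sdot} and \eqref{eq:abD},
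\[
-\frac{d}{dt}L(\rho_t)\ge\frac{\tau^4}2(a_t^2+b_t^2)\ge c\,L(\rho_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
At time $0$ we have $D=-(\gamma_2,\gamma_4)$, so $L(\rho_0)\le\frac12(1+\kappa)\gamma_2^2$. The loss is nonincreasing by \eqref{eq:sdot}, which settles the case $\epsilon\ge\gamma_2$. Lemma~\ref{lem:PL} gives $L(\rho_{T_1+t})\le\frac12(1+\kappa)\gamma_2^2e^{-ct}$. For $\epsilon<\gamma_2$, take $t=\frac2c\log(\gamma_2/\epsilon)$.
\end{proof}

\section{Proofs for Finite-Samples and Finite-Width Dynamics}\label{app:emp}

We first deduce the main theorem from the lemmas of Section~\ref{sec:emp}, and then prove them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B=C_0+16$ and work on the event of Lemma~\ref{lem:conc}. Each of $A$, $\log d$ and $1/\epsilon$ is at most $\ell$, and $T\lesssim\ell$ by Theorem~\ref{thm:pop}. For large $d$, the function $(\log n)^8/n$ is decreasing on $n\ge d^3$, and $\log(d^3\ell^B)\le4\ell$. So (ii) and (iii) give
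\begin{equation}\label{eq:sources}
\zeta^2\lesssim\ell^{10-B}d^{-2},\qquad \|\xi_T\|^2+\int_0^T\|\xi_t\|^2dt\lesssim\ell^{5-B}d^{-3}.
\end{equation}
We have $\Delta_0=0$. Let $T'\le T$ be the largest time such that $\Delta_t^2\le\ell^{-3}/d$ on $[0,T']$. On this interval $A^2d\,\Delta_t^4\le\Delta_t^2/\ell$. Also $2\zeta\Delta_t\le\Delta_t^2/\ell+\ell\zeta^2$, so Lemma~\ref{lem:ode} yields
\[
\frac{d}{dt}\Delta_t^2\le\Big(2\Lambda_t+\frac C\ell\Big)\Delta_t^2+\ell\zeta^2+d\,\|\xi_t\|^2 .
\]
By Gr\"onwall's inequality, Lemma~\ref{lem:drift} and \eqref{eq:sources}, for $t\le T'$,
\[
\Delta_t^2\lesssim d\,\ell^{C_0}\cdot\ell^{12-B}d^{-2}=\ell^{-4}/d .
\]
For large $d$ this is strictly less than $\ell^{-3}/d$, so $T'=T$ by continuity. By \eqref{eq:sources} and the Lipschitz bound in Lemma~\ref{lem:taylor} below,
\[
\|f_{\hat\rho_T}-y\|\le\|r_T\|+\|\xi_T\|+CA\Delta_T\le\sqrt{1+\kappa}\,\epsilon+O\big(\epsilon/\sqrt d\big).
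\]
Hence $L(\hat\rho_T)\le(1+\kappa)\epsilon^2$.
\end{proof}

\subsection{Upper Bound on the Drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $g(w)=aw+bw^3$ and $F(u)=g(w)(q-wu)$. Put $\delta=u-u'$ and $w'=q^\top u'$. Since $u^\top\delta=-u'^\top\delta=|\delta|^2/2$,
\[
\delta^\top\big(F(u)-F(u')\big)=\big(g(w)-g(w')\big)(w-w')-\tfrac12\big(wg(w)+w'g(w')\big)|\delta|^2 .
\]
This expression is linear in $(a,b)$. It is $O\big((|a|+|b|)|\delta|^2\big)$, because $|w-w'|\le|\delta|$. For $(a,b)=(a_*,b_*)$, we use $0\le w^2+ww'+w'^2\le\frac32(w^2+w'^2)$ and $0\le3b_*\le a_*$ to bound it by
\[
\Big(a_*+\tfrac32b_*(w^2+w'^2)-\tfrac12a_*(w^2+w'^2)\Big)|\delta|^2\le a_*|\delta|^2 .
\]
The first claim now follows from \eqref{eq:star}. For the second, Lemma~\ref{lem:burn} gives $2\int_0^{T_1}\Lambda_t\,dt\le\log d+C$. At all times $0\le\Lambda_t\le C$, and $T\le T_1+C\log(1/\epsilon)$ by Theorem~\ref{thm:pop}.
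\end{proof}

\subsection{Upper Bound on the Interaction}

Write $\sigma_u(x)=Q(u^\top X)$. By the remark after \eqref{eq:funk}, $Q$ is a quartic polynomial with $O(A)$ coefficients.

\begin{lemma}\label{lem:taylor}
For $u,u'\in\Sp$ and $\delta=u-u'$,
\[
\|\sigma_u\|\lesssim A,\qquad\|\sigma_u-\sigma_{u'}\|\lesssim A|\delta|,\qquad\|\sigma_u-\sigma_{u'}-\delta^\top\grad\sigma_u\|\lesssim A|\delta|^2 .
\]
\end{lemma}

\begin{proof}
Let $z=u^\top X$, $z'=u'^\top X$ and $W=A(1+|z|+|z'|)^4$. Since $u^\top\delta=|\delta|^2/2$, we have $\delta^\top\grad\sigma_u=Q'(z)(z-z'-\frac12|\delta|^2z)$. By Taylor's formula, the three functions are bounded pointwise by constant multiples of $W$, $W|\delta^\top X|$ and $W\big((\delta^\top X)^2+|\delta|^2\big)$. The Cauchy--Schwarz inequality and \eqref{eq:moments} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ode}]
Insert \eqref{eq:split} into $\frac{d}{dt}\Delta_t^2=\frac2m\sum_i\delta_i^\top\dot\delta_i$. The drift contributes at most $2\Lambda_t\Delta_t^2$ by Lemma~\ref{lem:drift}, and the sampling error at most $2\zeta\Delta_t$. With $J=\frac1m\sum_i\delta_i^\top\grad\sigma_{\hat u_i}$, the interaction contributes exactly
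\[
-2\langle G_t,J\rangle_n=\tfrac12\|G_t-J\|_n^2-\tfrac12\|G_t+J\|_n^2\le\tfrac12\|G_t-J\|_n^2 .
\]
The function
\[
G_t-J=\xi_t+\frac1m\sum_{i=1}^m\big(\sigma_{\hat u_i}-\sigma_{\bar u_i}-\delta_i^\top\grad\sigma_{\hat u_i}\big)
\]
is a polynomial of degree at most $4$, and $\|G_t-J\|\le\|\xi_t\|+CA\Delta_t^2$ by Lemma~\ref{lem:taylor}. By (i), the interaction contributes at most $d\,\|\xi_t\|^2+CA^2d\,\Delta_t^4$.
\end{proof}

\subsection{Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
(i) The restrictions to $\Sp$ of polynomials of degree at most $4$ form a rotation-invariant space of dimension $N\le d^4$. Let $\phi=(\phi_1,\dots,\phi_N)$ be an orthonormal basis, so that $\E\,\phi\phi^\top=I$. The function $|\phi(x)|^2$ does not depend on the choice of basis. It is therefore rotation invariant, and equal to its mean $N$. By Fact~\ref{fact:chernoff} with $R=d^4$ and $K=d$, we have $\E_n\phi\phi^\top\preceq d\cdot I$ except with probability $d^4(e/d)^{n/d^3}$. This inequality is (i).

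\medskip
(ii) We have $\Vh[r_t](u)-V[r_t](u)=-(I-uu^\top)(\E_n-\E)\big[r_t(x)Q'(u^\top X)X\big]$. Expand $Q'$ into monomials and $r_t$ by Lemma~\ref{lem:reduce}, where $|D|\lesssim1$. It then suffices to show, for $l\in\{2,4\}$ and $1\le k\le4$, that
\begin{equation}\label{eq:tensor}
\sup_{v_1,\dots,v_k\in\Sp}\Big|(\E_n-\E)\Big[\Pb_l(q^\top x)\prod_{j\le k}v_j^\top X\Big]\Big|\lesssim(\log n)^4\sqrt{d/n}.
\end{equation}
Insert the factor $\mathbf 1\{|q^\top X|\le\log n\}$ in the bracket. By \eqref{eq:moments}, this changes no sample, except with probability $2ne^{-(\log n)^2/2}$. By Cauchy--Schwarz, it changes the expectation by $O(e^{-(\log n)^2/4})=O(1/n)$. After dividing by $C(\log n)^4$, we are left with
\[
Z=\omega(x)\prod_{j\le k}v_j^\top X,
\]
where $\omega$ is a fixed function with $|\omega|\le1$. For integers $p\ge2$, H\"older's inequality and \eqref{eq:moments} give
\[
\E|Z|^p\le1+\E|q^\top X|^{4p}\le1+d^{p-2}\,\E|q^\top X|^{2p+4}\le C\,p!\,(Cd)^{p-2}.
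\]
For fixed $v_1,\dots,v_k$, Fact~\ref{fact:bernstein} with $\tau=20d$ shows that, except with probability $2e^{-20d}$,
\[
|(\E_n-\E)Z|\lesssim\sqrt{d/n}+d^2/n\lesssim\sqrt{d/n}.
\]
The last step uses $n\ge d^3$. Take a union bound over $l$, $k$ and all $v_j$ in the net of Fact~\ref{fact:net}. The failure probability is at most $16\cdot17^{4d}e^{-20d}\le e^{-d}$. The map $(v_1,\dots,v_k)\mapsto(\E_n-\E)Z$ is multilinear, so rounding its arguments to the net changes it by at most $k/8\le1/2$ times its supremum. The supremum is thus at most twice the maximum absolute value on the net, which proves \eqref{eq:tensor}.

\medskip
(iii) Let $Y_i=(\sigma_{u_t(\chi_i)})_{0\le t\le T}$, viewed in the Hilbert space with norm $\|Y\|_{\mathcal H}^2=\|Y(T)\|^2+\int_0^T\|Y(t)\|^2dt$. The $Y_i$ are i.i.d., and $\xi=\frac1m\sum_i(Y_i-\E Y_i)$. By Lemma~\ref{lem:taylor}, $\|Y_i\|_{\mathcal H}\le R:=CA\sqrt{1+T}$. Hence $\E\|\xi\|_{\mathcal H}^2\le R^2/m$, and changing one $\chi_i$ changes $\|\xi\|_{\mathcal H}$ by at most $2R/m$. By Fact~\ref{fact:mcdiarmid}, $\|\xi\|_{\mathcal H}\le R(1+2\log d)/\sqrt m$ except with probability $e^{-2(\log d)^2}$.

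\medskip
For $n\ge d^3\log^2d$ and large $d$, the four failure probabilities sum to at most $d^{-\log d}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:gd}}\label{app:gd}

On $[-1,1]$, the functions $h,\sigma,\sigma',\sigma''$ are $O(Ad^2)$. So each empirical velocity is bounded by $K=CA^2d^4$, and is $K$-Lipschitz with respect to the largest displacement of a neuron. Note that $\eta K\le1$.

Interpolate the iterates as follows. If neuron $i$ has position $u$ and velocity $v\perp u$ at step $k$, set
\[
\tilde u_i(k\eta+\tau)=\frac{u+\tau v}{|u+\tau v|},\qquad 0\le\tau\le\eta .
\]
This path has derivative $v+O(\eta K^2)$, and every neuron moves by $O(\eta K)$ during the step. So the $\tilde u_i$ solve the empirical gradient flow equation up to an error $O(\eta K^2)=O(\ell^{4-B}/d)$. Add this error to the sampling error in \eqref{eq:split}. The bound on $\zeta$ in \eqref{eq:sources} still holds, so Lemma~\ref{lem:ode} and the proof of Theorem~\ref{thm:main} apply to the $\tilde u_i$ unchanged. Finally, by Lemma~\ref{lem:taylor}, rounding $T$ up to a multiple of $\eta$ changes the network by $O(A\eta K)=O(\epsilon/d)$ in norm. \qed

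\section{Toolbox}\label{app:toolbox}

\begin{fact}[Bernstein's inequality; {\citep[Theorem 2.10]{blm}}]\label{fact:bernstein}
Let $Z_1,\dots,Z_n$ be independent copies of $Z$, where $\E|Z|^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$. For $\tau>0$, we have $|\frac1n\sum_jZ_j-\E Z|\le\sqrt{2v\tau/n}+b\tau/n$ with probability at least $1-2e^{-\tau}$.
\end{fact}

\begin{fact}[Bounded differences; {\citep[Theorem 6.2]{blm}}]\label{fact:mcdiarmid}
Let $F$ be a function of $m$ independent variables that changes by at most $b$ when any one of them is changed. For $\tau>0$, we have $\Pr(F>\E F+\tau)\le\exp(-2\tau^2/(mb^2))$.
\end{fact}

\begin{fact}[Matrix Chernoff bound; {\citep[Theorem 1.1]{tropp}}]\label{fact:chernoff}
Let $Y_1,\dots,Y_n$ be independent symmetric $N\times N$ matrices with $\E Y_j=I$ and $0\preceq Y_j\preceq R\cdot I$. For $K\ge1$, we have $\Pr\big(\lambda_{\max}(\frac1n\sum_jY_j)\ge K\big)\le N(e/K)^{Kn/R}$.
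\end{fact}

\begin{fact}[Nets; {\citep[Corollary 4.2.13]{vershynin}}]\label{fact:net}
There is a subset of $\Sp$ of size at most $17^d$ such that every point of $\Sp$ is within distance $1/8$ of it.
\end{fact}

\end{document}
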